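# Blind Contact Juggling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contact juggling is called *blind* when the hand replays a fixed motion, measures nothing about the object rolling on it, and the object still converges to the intended trajectory. We determine when this is possible for a positively curved, real-analytic convex object in hard point contact with a simply connected, real-analytic hand. The hand has six degrees of freedom and no speed or acceleration limits. The contact is unilateral, the friction coefficient is any positive number, and states related by a continuous symmetry of the object are identified.

The only obstruction is an invariant volume, which is detected by an explicit line integral. If there is none, every periodic rolling motion whose contact force lies strictly inside the friction cone can be made locally exponentially stable, at any rate, by a hand tremor of arbitrarily small amplitude. In fact, a tremor can give the motion any orientation-preserving state transition matrix. Unless the object is a sphere centered at its center of mass, this holds on any such hand for almost every inertia tensor. It holds for every homogeneous triaxial ellipsoid on a plate, and it fails for a homogeneous ball on every hand. No dissipation is used.

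## I. Introduction

In contact juggling, a hand steers an object that rolls freely on its surface. Woodruff and Lynch [1] formulated the problem for general smooth shapes. They plan motions by nonconvex optimization and stabilize them with a linear quadratic regulator and high-speed vision. In their planar experiment of flipping an ellipse up to balance, every closed-loop trial succeeds and every open-loop trial overshoots. They list the need to estimate the contact state among their topics for future work.

This paper asks whether the object has to be sensed at all. For planar rolling without dissipation it does: the dynamics are Hamiltonian, and Liouville's theorem rules out attracting trajectories. We show that the spatial problem is different. Under the assumptions of Section III, whenever the analogue of Liouville's theorem fails, every strictly feasible periodic motion is close to one that is stable without feedback.

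### A. Background

Relative to the hand, the object has five contact coordinates and three angular velocities. A given hand motion maps initial states to final states. The derivative of this map is the *transition map*, and it describes how small errors evolve in open loop.

Vibration is a familiar way to change a transition map, as in Kapitza's inverted pendulum. The usual construction needs large forces of both signs, which a unilateral contact cannot supply. We instead rock and twist the hand about the planned contact point. An object that follows the plan hardly notices this motion. An object that is off the plan touches the hand at a different point, which is moving, and receives a push proportional to its error.

### B. Paper Outline

The argument has five parts.

1. *Perturbed rolling* (Section IV). We derive the linearized open-loop dynamics for arbitrary shapes.
2. *Volume* (Section V). We express the determinant of the transition map as a line integral.
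3. *Tremor* (Section VI). We produce rank-one shears of either sign and prove a rank condition for every object and hand in the model.
4. *Motion planning* (Section VII). We combine these shears to obtain a prescribed transition map.
5. *Stabilization* (Section VIII). We characterize the pairs that can be juggled blind.

Standard tools and technical lemmas are in the appendices.

### C. Statement of Contributions

The results assume analytic surfaces, a positively curved object, a hard contact with positive friction, and a fully actuated, simply connected hand.

- Theorem 1 determines exactly which transition maps can be obtained by adding a brief, small-amplitude tremor to a strictly feasible motion.
- Corollary 1 shows that any two states are joined by a strictly feasible motion of any duration.
- Theorem 2 shows that blind juggling is possible if and only if the rolling dynamics preserve no volume.

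No genericity or rank hypothesis is imposed. These are existence results. The stability is local and is taken modulo the continuous symmetries of the object, and the hand's speed and acceleration may be large.

## II. Related Work

### A. Sensorless Manipulation and Vibrational Control

Erdmann and Mason [2] orient parts without sensors by tilting a tray. Schaal and Atkeson [3] and Reist and D'Andrea [4] obtain open-loop stable juggling of bouncing balls, where impacts dissipate energy.

Meerkov [5] studies vibrational stabilization of linear systems, for which the trace is the basic obstruction. Bullo [6] and Bressan and Rampazzo [7] treat mechanical systems, using terms quadratic in the vibration velocity. We use the same averaging principle. For particular rolling bodies on a vibrating plane, Kilin and Pivovarova [8] study the stabilization of a spherical robot, and Nanda et al. [9] simulate a rattleback.

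### B. Volume in Rolling Dynamics

Rolling on a fixed surface conserves energy but need not preserve volume. Borisov and Mamaev [10] collect the classical cases on planes and spheres, and Fedorov et al. [11] give a general test. Proposition 1 is an explicit test of that kind for a moving hand. García-Naranjo and Marrero [12] prove that a homogeneous triaxial ellipsoid on a plane has no smooth invariant measure. These works identify an obstruction to attraction. We prove that, on a movable hand, it is the only one.

### C. Relationship to Previous Work on Controllability

Treating the contact force and its location as inputs follows the planar analysis of Lynch and Mason [13]. Lemma 4 is related to the work of Jia and Erdmann [14] on observing a rolling object through its contact point, although here nothing is measured.

Transition matrices have been controlled through perturbations of a potential [15] and through state feedback gains [16]. Neither input is available to a blind hand. Our two algebraic lemmas are in the spirit of results on groups generated by transvections [17] and on semigroups containing a root subgroup [18]. We prove the forms needed here directly.

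## III. Notation

The following assumptions hold throughout.

**A1.** The object is convex, with a compact real-analytic boundary $S$ of positive Gaussian curvature. It has unit mass, an interior center of mass, and inertia tensor $J>0$.

**A2.** The hand is a connected, simply connected, real-analytic surface, possibly an open patch. In every contact configuration the bodies touch at one point, and the relative curvature $A$ defined below is positive definite. The hand can execute any smooth rigid motion.

**A3.** The contact transmits force but no torque, so relative spin is allowed. The friction coefficient is $\mu>0$, and gravity is uniform and nonzero.

Plates, convex hands, and sufficiently shallow dishes satisfy the contact condition in A2.

Vectors are expressed in the object frame, whose origin is the center of mass. We write $[a]v=a\times v$.

| Symbol | Meaning |
|---|---|
| $q\in Q$ | contact configuration, $\dim Q=5$ |
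| $r,\ n,\ T=n^\perp$ | contact point, outward unit normal of $S$, tangent plane |
| $H_o,\ H_h$ | curvature operators on $T$, positive for convex bodies |
| $A=H_o+H_h$ | relative curvature |
| $\Omega,\ \omega$ | angular velocity of the object, absolute and relative to the hand |
| $f$ | contact force on the object |
| $J_c=J-[r]^2$ | inertia about the contact point |
| $M=I+[r]J_c^{-1}[r]$ | effective mass at the contact point |

The matrix $M$ is symmetric positive definite, since $M^{-1}=I-[r]J^{-1}[r]$. The space $Q$ is an $SO(3)$-bundle over the hand, so it is connected and has finite fundamental group.

The relative state is $(q,\omega)\in X=Q\times\mathbb R^3$. Let $\Gamma$ be the identity component of the group of rotations about the center of mass that preserve both $S$ and $J$. It acts freely on $X$, and no hand motion can remove an error along its orbits. We therefore work on
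$$\bar X=X/\Gamma,\qquad d=\dim\bar X\in\{8,7,5\}.$$
For an object with no continuous symmetry, $\bar X=X$.

An *admissible motion* is a smooth hand motion together with a rolling solution along which
$$|f-(f\cdot n)n|<-\mu\,f\cdot n. \tag{1}$$
Its *transition map* is the derivative of the final state in $\bar X$ with respect to the initial state, with the hand motion held fixed.

An *$\varepsilon$-tremor* of an admissible motion on $[0,t_f]$ is another admissible motion that agrees with it outside $(0,\varepsilon)$, where $0<\varepsilon<t_f$. We also require the hand pose, object pose, object twist, and contact force to stay within $\varepsilon$ of their original values at all times.

## IV. Perturbed Rolling

### A. Contact Inputs

It is convenient to regard $(\omega,f)$ as the input. The rolling kinematics [1], [19] give $\dot q$ as a linear function of $\omega$. The object obeys the Newton–Euler equations under gravity and the wrench $(r\times f,f)$. In particular,
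$$J\dot\Omega+\Omega\times J\Omega=r\times f. \tag{2}$$
This is an analytic control system with state
$$b=(t,\ \text{object pose},\ \text{object twist},\ q)\in\mathcal B.$$

The object pose and $q$ determine the hand pose. Hence smooth inputs satisfying (1) produce an admissible motion, and every admissible motion arises in this way. These inputs are used only for planning. What is replayed is the resulting hand motion. A *trajectory* means a solution with piecewise smooth inputs.

### B. Perturbed Kinematics

Fix a hand motion and a nominal rolling solution. Describe a nearby solution, in the nominal object frame, by a small rotation $\theta$ and a small displacement $\xi$ of the center of mass. All equations in these quantities are taken to first order.

The normal displacement of the surface at $p\in S$ is
$$\varphi(p)=(\xi+\theta\times p)\cdot n(p).$$
Put $e=\xi+\theta\times r$. At a tangential offset $v$, the gap between the bodies is $\frac12v\cdot Av-\varphi(r+v)$ to leading order. Contact therefore requires $e\in T$, and the contact point moves to $r+y$, where
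$$Ay=\nabla\varphi(r)=H_oe+n\times\theta. \tag{3}$$
The same calculation for a rotation $\omega\,dt$ about $r$ gives
$$\dot r=A^{-1}(n\times\omega). \tag{4}$$
In the nominal frame, the point of the hand at $r+y$ has velocity $w=y\times\omega$. The no-slip condition is thus
$$\dot\xi+\dot\theta\times r=w. \tag{5}$$

### C. Perturbed Dynamics

Let $D=d/dt+[\Omega]$ and $J_\theta=[\theta]J-J[\theta]$. The perturbations of the contact force and the angular momentum are $D^2\xi$ and $J\dot\theta+J_\theta\Omega$. The moment arm changes by $y-\xi$. Hence
$$D(J\dot\theta+J_\theta\Omega)-r\times D^2\xi=(y-\xi)\times f. \tag{6}$$
Expanding gives $J\ddot\theta-r\times\ddot\xi=\Pi$, where
$$\Pi=-\Omega\times J\dot\theta-J_{\dot\theta}\Omega+2r\times(\Omega\times\dot\xi)+\Pi_0. \tag{7}$$
By (2) and (3), $\Pi_0$ is linear in $(\theta,\xi)$, with coefficients depending only on $(q,\Omega,f)$.

Set $k=J\dot\theta-r\times\dot\xi$. Using (5), we obtain
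$$
\begin{aligned}
\dot\theta&=J_c^{-1}(k+r\times w),\\
\dot e&=w+\theta\times\dot r,\\
\dot k&=\Pi-\dot r\times\dot\xi,\qquad \dot\xi=Mw+r\times J_c^{-1}k.
\end{aligned} \tag{8}
$$
This is a linear equation for $z=(\theta,e,k)$ in the rank-eight bundle $E$ with fibers $\mathbb R^3\times T\times\mathbb R^3$. The variation of $\omega$ is $\dot\theta-\theta\times\omega$, so $z$ gives linear coordinates on $T_{(q,\omega)}X$. No derivative of an input appears in (8), so it defines a transition map along every trajectory.

The directions of $\Gamma$ form the invariant subbundle
$$F=\{(\theta,\theta\times r,0):\theta\in\operatorname{Lie}\Gamma\},$$
on which $y=0$. Transition maps on $\bar X$ are those induced by (8) on $\bar E=E/F$.

### D. Example: Ball on a Turntable

Let a homogeneous ball rest at the center of a horizontal plate spinning with angular velocity $\Omega_h$. Then $\omega=-\Omega_h$, $y=\xi$, and $M=\frac27I$ on $T$. With $k=0$, equation (8) gives $\dot y=\frac27\Omega_h\times y$. This is the classical circular orbit used for validation in [1].

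## V. Volume

### A. The Determinant of the Transition Map

Define a linear function of $\omega$ by
$$
\begin{aligned}
\beta_q(\omega)&=-\dot r\cdot\big(n\times J_c^{-1}(r\times n)\big)+\kappa(q)\,n\cdot\omega,\\
\kappa(q)&=-\operatorname{tr}_T\!\big(A^{-1}(H_o+[n]J_c^{-1}[r])[n]\big),
\end{aligned} \tag{9}
$$
with $\dot r$ given by (4). Its time integral depends only on the rolling path in $Q$, and not on speed, force, or gravity.

We call the object–hand pair **incompressible** if $\oint\beta=0$ for every closed rolling path, and **compressible** otherwise.

**Proposition 1.** *Give $E$ the volume $(\det J_c)^{-1/2}\,d\theta\,de\,dk$.*

*(a) Along any trajectory, the transition map multiplies this volume by $\exp\int\beta$.*

*(b) For an incompressible pair, there is a smooth volume on $\bar X$ preserved under every hand motion.*

*(c) For a compressible pair, every real number equals $\oint\beta$ for a rolling loop based at any given point of $Q$ and contained in any given neighborhood of it.*

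*Proof.* We compute the trace of (8). Using a moving orthonormal basis of $T$ adds only a skew term.

At $w=0$ we have $\dot\xi=r\times\dot\theta$, and the sum of the first three terms of (7) is orthogonal to $\dot\theta$. It therefore equals $C\dot\theta$ with $C$ skew. The $k$-block has trace
$$\operatorname{tr}\big((C-[\dot r][r])J_c^{-1}\big)=\tfrac12\tfrac{d}{dt}\log\det J_c .$$

In the $(\theta,e)$-block, the term $\theta\times\dot r$ is off-diagonal. The other terms factor through $y$, so their trace is that of the map
$$y\mapsto A^{-1}\big(H_ow_T+n\times J_c^{-1}(r\times w)\big),$$
where $w_T$ is the tangential part of $w$. Substituting
$$w=-(A\dot r\cdot y)n-(n\cdot\omega)[n]y$$
gives (9). Liouville's formula proves (a).

Next, the rolling fields satisfy the rank condition on $Q$ (see Appendix A for terminology). A configuration consists of a point on each surface and an isometry of their tangent planes. The velocity $\dot r$ and the spin rate are free, and the contact velocity on the hand is the image of $\dot r$ under the isometry. Bracketing with the spin field therefore moves the contact on the hand in any direction while $r$ stays fixed.

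Adjoin the equation $\dot\lambda=\beta_q(\omega)$. Every orbit in $Q\times\mathbb R$ projects onto $Q$, so the orbits are translates of one another in $\lambda$. By the orbit theorem, the Lie algebra has rank five everywhere or rank six everywhere.

If the rank is six, Chow's theorem gives the loops in (c), and the pair is compressible. If it is five, the orbits are the leaves of $\ker(d\lambda-\tilde\beta)$ for a closed form $\tilde\beta$ extending $\beta$. Since $\pi_1(Q)$ is finite, $\tilde\beta=d\rho$ for some function $\rho$, and the pair is incompressible. By (a), the volume
$$e^{-\rho}(\det J_c)^{1/2}\,dq\,d\omega,\qquad dq=d\theta\,de, \tag{10}$$
is then invariant on $X$. Since $\Gamma$ is compact, it pushes forward to an invariant volume on $\bar X$. ∎

A fixed basis of $\operatorname{Lie}\Gamma$ gives solutions of (8) that frame $F$. Thus $\bar E$ inherits an orientation and a volume for which (a) also holds.

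### B. Examples

For a balanced ball with arbitrary $J$ on a plate, $\beta=0$, and (10) is Chaplygin's classical measure [10]. For a homogeneous ball on any hand, $r\times n=0$ and $\kappa$ is a multiple of $\operatorname{tr}_T(A^{-1}[n])=0$. These pairs are incompressible.

**Proposition 2.** *(a) Fix the hand, the surface $S$, and the center of mass. Unless $S$ is a sphere about the center of mass, the pair is compressible for all $J$ outside a proper algebraic set.*

*(b) A homogeneous ellipsoid with three distinct semi-axes on a plate is compressible.*

*Proof.* (a) Since $|r|$ is not constant on $S$, we can choose a contact with $r\times n\ne0$. Spin through one full turn about $n$. Let $\bar A$ be the integral of $A^{-1}$ over the turn, extended by zero on $n$. Then
$$\oint\beta=c-\operatorname{tr}(NJ_c^{-1}),\qquad N=[r][n]\bar A[n],$$
where $c$ and $N$ do not depend on $J$. Since $\bar A>0$ on $T$ and $r\cdot n>0$, the matrix $N$ has kernel $\mathbb Rn$ and range $r^\perp$. These are not orthogonal, so $N$ is not skew. The integral is therefore a nonconstant affine function of the symmetric matrix $J_c^{-1}$.

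(b) By Proposition 1(c), it suffices to treat the whole plane. Suppose that $\rho$ exists. It is unique up to a constant, and $\beta$ is $SE(2)$-invariant. Hence $g\mapsto\rho\circ g-\rho$ is a continuous homomorphism $SE(2)\to\mathbb R$, which must vanish. Since $SE(2)$ is unimodular, (10) descends to a smooth invariant measure of the reduced equations on a fixed plane, with or without gravity. By [12, Theorem 3.1], such a measure exists only if two semi-axes are equal. ∎

## VI. Tremor

Let $G=GL^+(d,\mathbb R)$ for a compressible pair and $G=SL(d,\mathbb R)$ otherwise. Let $\mathcal P$ consist of the pairs $(b,Z)$, where $Z:\mathbb R^d\to\bar E_q$ is a positively oriented frame. In the incompressible case we require $Z$ to have unit invariant volume.

Equation (8) lifts the control system to the principal $G$-bundle $\mathcal P$. After choosing a local analytic frame of this type over $Q$, transition maps are matrices in $G$.

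### A. Rocking and Twisting

The lifted vector field has degree two in $\omega$. Its only quadratic term is the contribution
$$B(\omega)y=\dot r\times M(\omega\times y)$$
to $\dot k$. Write $\omega=u+cn$ with $u\in T$, and put $\ell=n\times u$. Then
$$B(\omega)y=(\ell\cdot y)\,A^{-1}\ell\times Mn+c\,A^{-1}\ell\times M(n\times y). \tag{11}$$
This term acts like feedback from the contact error $y$ to a torque. Its second part couples rocking with twisting and can have either sign.

A *transvection group* is a matrix group $\{I+s\,a\alpha:s\in\mathbb R\}$, where $a$ is a nonzero column vector, $\alpha$ is a nonzero row vector, and $\alpha a=0$.

**Lemma 1.** *For each $b$ there is a transvection group $U$ with the following property. Every element of $U$ is a limit of transition matrices of trajectories that start at $b$ and stay in arbitrarily small neighborhoods of $b$. The force can be held at any chosen constant value.*

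*Proof.* The planes $T$ and $MT$ share a nonzero vector $v$. Choose $u\in T$ with $A^{-1}(n\times u)=v$. As $y$ ranges over $T$, the vector $M(n\times y)$ ranges over $MT$, so $y\mapsto v\times M(n\times y)$ has rank one. The induced map
$$N:z\mapsto(0,0,v\times M(n\times y))$$
on $\bar E$ has rank one and square zero.

For a time $\delta$, alternate $\omega$ between the constant vectors $\pm(u+(s/\delta)n)$. As the switching frequency grows, the terms linear in $\omega$ average to zero. In the limit, $q$ is constant and the coefficient matrix of (8) is $(s/\delta)N+O(1)$. Now let $\delta\to0$. The change in $b$ tends to zero, and the transition matrix tends to $e^{sN}=I+sN$. ∎

**Lemma 2.** *Let $\mathcal L$ be the linear span of the maps $B(\omega):T\to\mathbb R^3$ at $q$. For each nonzero $\ell\in T$, the set*
$$P_\ell=\{a\in\mathbb R^3:a\ell^{\mathsf T}\in\mathcal L\}$$
*is a plane. These planes depend analytically on $(q,\ell)$, and at each $q$ they span $\mathbb R^3$.*

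*Proof.* By (11), $\mathcal L$ consists of the maps
$$y\mapsto A^{-1}Cy\times Mn+v\times M(n\times y),$$
with $C$ symmetric on $T$ and $v\in T$. The inner product of this expression with $Mn$ is $(\det M)\,v\cdot M^{-1}y$. The map therefore takes values in $(Mn)^\perp$ exactly when $v=0$. Also, $x\mapsto x\times Mn$ is injective on $T$, because $n\cdot Mn>0$.

It follows that $\mathcal L$ is a hyperplane in the six-dimensional space of all linear maps $T\to\mathbb R^3$, and that
$$P_\ell\cap(Mn)^\perp=\mathbb R\,(A^{-1}\ell\times Mn).$$
So $P_\ell$ is the kernel of a nonzero functional depending analytically on $(q,\ell)$, and it is not contained in $(Mn)^\perp$. The displayed lines span $(Mn)^\perp$, which proves the last claim. ∎

### B. The Rank Condition

**Proposition 3.** *The system on $\mathcal B$ and its lift to $\mathcal P$ satisfy the rank condition everywhere, even when $f$ is restricted to a nonempty open set.*

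*Proof.* The fields are polynomial in the inputs, so restricting $f$ does not change their linear span. We may therefore allow all $f$.

On $\mathcal B$, the rolling fields generate all directions in $Q$. The force fields give the wrenches $(r\times f,f)$, and their brackets with rolling fields give $(\dot r\times f,0)$. Together these give all twist directions. Bracketing them with the drift gives the pose directions, and the drift supplies the time direction.

Fix an orbit $\mathcal O\subset\mathcal P$. Let $\mathfrak g$ be the set of matrices $Y$ for which the vertical field $Z\mapsto ZY$ is tangent to $\mathcal O$ at a given point. The flows commute with right multiplication, so $\mathfrak g$ is independent of that point and is a Lie algebra. It suffices to show that $\mathfrak g=\operatorname{Lie}G$.

For $(b,Z)\in\mathcal O$ and a unit vector $\ell\in T$, define a covector and a plane in $\mathbb R^d$ by
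$$\alpha(v)=\ell\cdot y(Zv),\qquad P=Z^{-1}(0,0,P_\ell).$$
They form an analytic family over a connected manifold, and $\alpha(P)=0$. The quadratic terms $B(\omega)$ are linear combinations of lifted fields, so $a\alpha\in\mathfrak g$ for every $a\in P$.

A vector annihilated by all the $\alpha$ gives a perturbation with $y=0$ along its whole orbit. It is zero in $\bar E$ by Lemma 4(a) of Appendix B. By Lemma 2, a covector annihilating all the $P$ annihilates every $(0,0,k)$ along its orbit. It is zero by Lemma 4(b). Thus both families span, and Lemma 5 of Appendix C gives $\mathfrak{sl}(d)\subset\mathfrak g$.

This finishes the incompressible case. In the compressible case, the logarithm $\lambda$ of the volume of $Z$ satisfies $\dot\lambda=\beta$. By the proof of Proposition 1, the rolling fields generate $\partial/\partial\lambda$. Hence $\mathfrak g$ also contains a matrix of nonzero trace. ∎

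## VII. Motion Planning with a Prescribed Transition Map

The planning problem is as follows.

**Given:** an admissible motion on $[0,t_f]$ with transition map $\Phi$, a linear map $\Psi$ between the same tangent spaces, and a tolerance $\varepsilon\in(0,t_f)$,

**find:** an $\varepsilon$-tremor of the motion with transition map $\Psi$.

**Theorem 1.** *Assume A1–A3. For every $\varepsilon$, this problem has a solution if and only if*
$$
\begin{aligned}
\det(\Phi^{-1}\Psi)&>0\quad\text{for a compressible pair},\\
\det(\Phi^{-1}\Psi)&=1\quad\text{for an incompressible pair}.
\end{aligned}
$$

Necessity follows from Proposition 1. For sufficiency, let $b(t)$ be the given motion. Choose a neighborhood $\mathcal U=\mathcal V\times O$ of $b(0)$, with $O\subset Q$ connected, and an open ball $K$ about $f(0)$. Take them so small that:

- condition (1) holds for all $q\in O$ and $f\in K$;
- the time, both poses, the object twist, and the force vary by less than $\varepsilon$ over $\mathcal U\times K$;
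- $\bar E$ has a frame over $O$ as in Section VI.

Until the end of the proof, all trajectories stay in $\mathcal U$ and have $f\in K$.

### A. Returning to the Plan

**Lemma 3.** *For every sufficiently small $\tau>0$, the state $b(\tau)$ is reachable from all points in some neighborhood of $b(0)$.*

*Proof.* Projection along $f(0)$ is a local diffeomorphism from $S$ to a plane near $r(0)$. Choose $q_1,q_2,q_3\in O$ whose contact points $r_i$ project to a triangle with the projection of $r(0)$ as its centroid. The points $r_i$ are not collinear, so the linear map
$$(f_1,f_2,f_3)\mapsto\tfrac13\sum_i(r_i\times f_i,\ f_i) \tag{12}$$
is onto $\mathbb R^6$. The image $\mathcal W$ of $K^3$ is therefore open. Taking $f_i=f(0)$ shows that it contains the nominal wrench at time zero. Choose $\tau$ so that, on $[0,\tau]$, the nominal state, force, and wrench remain in $\mathcal U$, $K$, and $\mathcal W$.

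Let $b'$ and $b''$ be close to $b(0)$ and $b(\tau)$. A $C^2$-small change of the nominal pose curve, with a small change of its time interval, joins their times, object poses, and object twists. The wrench it requires remains in $\mathcal W$.

Divide the time interval into short parts, and on each part represent the required wrench by (12). Hold $q=q_i$ and $f=f_i$ for one third of that part. Pass between configurations along rolling paths in $O$, which exist by Chow's theorem. Since $\omega$ is unbounded, these passages can take arbitrarily little total time, with $f\in K$. Begin and end at the configurations of $b'$ and $b''$.

By averaging, the object follows the chosen curve as closely as desired. The reachable set from $b'$ is thus dense in a neighborhood of $b(\tau)$. By Krener's theorem in reverse time, that neighborhood contains a nonempty open set from which $b(\tau)$ is reachable. ∎

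### B. Proof of Theorem 1

Fix $\tau$ as in Lemma 3. We follow the original motion after time $\tau$, so it suffices to reach $b(\tau)$ with an arbitrary transition matrix $Z_*\in G$.

*Step 1: Open sets of transitions.* By Proposition 3 and Krener's theorem, an arbitrarily short normal arc in $\mathcal P$ starts at each $(b,I)$. Let it end at $(b',Z')$. The implicit function theorem gives an open set $R\ni Z'$ in $G$ with the following property: from every point near $b$, each matrix in $R$ is realized by a normal arc ending exactly at $b'$.

Let $m=(d+1)^d$. Starting at $b_0=b(0)$, choose such arcs from $b_i$ to $b_{i+1}$, with open sets $R_i$, for $i=0,\dots,m$. Make them so short that $b_{m+1}$ lies in the neighborhood of Lemma 3. Fix a trajectory from $b_{m+1}$ to $b(\tau)$, and call its transition matrix $Y$.

*Step 2: Inserting shears.* Let $U_i$ be the group of Lemma 1 at $b_i$, and let $Z\in R_i$ and $u\in U_i$. Run a trajectory from Lemma 1 with matrix $\tilde u$ close to $u$. Follow it by an arc to $b_{i+1}$ with matrix $Zu\tilde u^{-1}\in R_i$. The combined matrix is exactly $Zu$. Hence every element of
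$$Y\,R_mU_m\cdots R_1U_1 \tag{13}$$
is realized between $b_1$ and $b(\tau)$.

Each $R_i$ contains a positive multiple of a nonempty open subset of $SL(d,\mathbb R)$. By Lemma 6 of Appendix C, the set (13) contains every matrix with some fixed determinant $\Delta>0$.

*Step 3: The determinant.* In the incompressible case $\Delta=1$, and preceding (13) by an arc from $R_0$ yields every $Z_*$.

In the compressible case, begin with a rolling loop in $O$ based at $q(0)$. By Proposition 1, its transition matrix can have any positive determinant, independently of its speed. Run it so quickly that it ends close enough to $b_0$ for the arcs of $R_0$ to apply. We can thus arrive at $b_1$ with determinant $(\det Z_*)/\Delta$, and (13) supplies the remaining factor.

*Step 4: Smoothing.* The trajectory now ends at $(b(\tau),Z_*)$ and contains a normal arc. Vary the durations $\sigma$ of that arc over a small closed ball, shifting all later inputs in time. The final point in $\mathcal P$ is a diffeomorphic function of $\sigma$.

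Smooth each of these inputs by averaging over a window of width $\delta$. Over the first and last $\delta$ of its duration, blend it into the nominal input near $0$ and near $\tau$, respectively. Since $K$ is convex, the force stays in $K$.

As $\delta\to0$, the inputs remain bounded and converge in $L^1$, uniformly in $\sigma$. The new endpoint maps are therefore continuous and converge uniformly to the old one, and the trajectories remain in $\mathcal U$. By Brouwer degree, for small $\delta$ some $\sigma$ still gives $(b(\tau),Z_*)$. Time is a component of $b$, so its duration is exactly $\tau$. This smooth trajectory joins the nominal motion smoothly and gives the required tremor. ∎

### C. Planning Between Arbitrary States

**Corollary 1.** *Assume A1–A3. Any two rolling states of the hand and object are joined by an admissible motion of any prescribed positive duration. It can be joined smoothly to given admissible motions at both ends, and its transition map can be prescribed as in Theorem 1.*

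*Proof.* Unit inward normal forces at the two ends of a diameter of $S$ produce opposite wrenches. By (12), each is interior to the set of averages of admissible wrenches. That set therefore contains a neighborhood of zero. After scaling the forces, it contains every wrench.

The proof of Lemma 3 now applies with $O=Q$, any smooth pose curve, and unit inward normal forces during the passages. Any point of $\mathcal B$ can thus be steered to any point with a later time. Start with a short normal arc, steer to the goal, and smooth as in Step 4, matching the prescribed inputs at both ends. Then apply Theorem 1. ∎

## VIII. Open-Loop Stabilization

Consider an admissible motion in which the hand pose and the relative state have period $t_f$. It is *open-loop stable* if its initial state is an asymptotically stable fixed point of the period map on $\bar X$.

It is *open-loop stable with rate $\gamma$* if, under the same hand motion, all sufficiently close initial states give solutions that satisfy (1) for all time and obey
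$$\operatorname{error}(t)\le Ce^{-\gamma t}\operatorname{error}(0).$$

**Theorem 2.** *Assume A1–A3. The following are equivalent.*

1. *The pair is compressible.*
2. *No smooth volume on $\bar X$ is preserved under all hand motions.*
3. *Some periodic admissible motion is open-loop stable.*
4. *For every periodic admissible motion, every $\varepsilon\in(0,t_f)$, and every $\gamma>0$, some $\varepsilon$-tremor, repeated each period, is open-loop stable with rate $\gamma$.*

*Proof.* Suppose 1 holds. Apply Theorem 1 over one period with $\Psi=cI$, where $0<c<e^{-\gamma t_f}$. The new period map contracts a small coordinate ball by a factor at most $e^{-\gamma t_f}$. The contact force depends continuously on the initial state, and (1) is strict over the compact period. After shrinking the ball, (1) holds for all solutions starting in it. This proves 4.

Periodic admissible motions exist, since the object can balance on a stationary hand at the point of $S$ farthest from its center of mass. Hence 4 implies 3. A map that preserves a smooth volume has no asymptotically stable fixed point, so 3 implies 2. Finally, 2 implies 1 by Proposition 1(b). ∎

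### A. Example: Flip Up to Balance

Consider a spatial version of the experiment in [1]. A homogeneous triaxial ellipsoid lies on a plate, with any $\mu>0$, and is to be balanced on the end of its longest axis.

By Proposition 2 and Theorem 2, a periodic tremor of arbitrarily small amplitude holds it arbitrarily near that pose. Small errors in all eight states decay exponentially, including its position and heading on the plate. Corollary 1 supplies a flip-up that joins this motion smoothly. By continuity, the combined hand motion succeeds for an open set of initial states, with no measurement of the object.

### B. Example: The Homogeneous Ball

No hand in this model can juggle a homogeneous ball blind, even if its orientation is ignored. Theorem 1 still allows the transition map over a period to be the identity, which removes all exponential growth from the linearization. If the center of mass is moved off center by any amount, Proposition 2 gives blind juggling for almost every inertia tensor.

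## IX. Conclusions and Future Work

For the hard-contact model of Section III, volume is the only obstruction to contact juggling without feedback. Three questions remain open.

### A. Bounded Actuation

The construction gives no useful bound on hand acceleration. Some dependence of the decay rate on speed is unavoidable. By Proposition 1, a periodic motion that is stable with rate $\gamma$ satisfies
$$d\,\gamma\,t_f\le-\oint\beta\le\max_t\|\beta_{q(t)}\|\int_0^{t_f}|\omega|\,dt .$$
The best rate under given actuator limits is unknown.

### B. Region of Attraction

The region of attraction may shrink as $\varepsilon$ decreases or $\gamma$ increases, and we give no lower bound on its size. Adding (8) to a collocation planner such as that of [1] is one way to search for practical tremors.

### C. Soft Contact

Lemma 1 uses relative spin. The proof therefore does not cover the pure-rolling model of [1], in which spin is forbidden.

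## Appendix A. Background

A family of analytic vector fields on a $\nu$-dimensional manifold satisfies the *rank condition* if its Lie algebra spans every tangent space. An *orbit* is the set reached from a point by composing flows in both time directions. We use four standard results [20, Chapters 5 and 8].

*Orbit theorem (Nagano–Sussmann).* Each orbit is a connected immersed analytic submanifold whose tangent spaces are spanned by the Lie algebra.

*Chow's theorem.* Under the rank condition, any two points of a connected open set are joined within it by flows in both time directions.

*Krener's theorem.* Under the rank condition, every point is the start of an arbitrarily short *normal arc*, contained in any given neighborhood. This is a concatenation of $\nu$ forward flows whose endpoint is a local diffeomorphism of their positive durations.

*Averaging.* Rapid switching among finitely many fields approximates the flow of the corresponding convex combination, uniformly on compact time intervals.

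## Appendix B. Errors Seen and Corrected at the Contact

Here all inputs $(\omega,f)$ are allowed. Equation (8) lifts the system on $\mathcal B$ to $E$ and to its dual. Each lifted orbit projects submersively onto $\mathcal B$, because the rank condition holds on $\mathcal B$ and (8) is linear.

**Lemma 4.** *(a) If $y=0$ on the orbit of $z\in E$, then $z\in F$.*

*(b) A covector that annihilates every $(0,0,k)$ along its orbit is zero.*

*Proof.* (a) On the orbit, $w=0$. Hence $\dot\theta=J_c^{-1}k$ and $\dot\xi=r\times\dot\theta$ do not depend on the input. Differentiating $\nabla\varphi(r)=0$ gives
$$\operatorname{Hess}\varphi(r)\,\dot r+n\times\dot\theta=0 .$$
Since $\dot r\in T$ is arbitrary, $\operatorname{Hess}\varphi(r)=0$ and $\dot\theta=sn$, where $s$ is an analytic function on the orbit. We show that $s$ vanishes on a nonempty open set, and hence everywhere.

Suppose $S$ is not a sphere. Differentiate $\operatorname{Hess}\varphi(r)=0$ with $\omega=0$. The function
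$$\dot\varphi(p)=s\,(n\times(p-r))\cdot n(p)$$
has quadratic part $s\,(n\times v)\cdot H_ov$ at $r$, and this must vanish for all $v\in T$. So $s=0$ wherever $r$ is not umbilic. Such points form a nonempty open set.

Suppose $S$ is a sphere with center $c$. Then $\dot\xi=c\times\dot\theta$, so
$$\big(J+(r\cdot c)I-c\,r^{\mathsf T}\big)\ddot\theta=\Pi .$$
By (7), the right side is independent of $\omega$ on the orbit. The tangential part of $\ddot\theta$ is $sH_o\dot r$. If $s\ne0$, varying $\omega$ shows that the displayed matrix has a kernel of dimension at least two. But wherever $r\cdot c\ge0$, it differs from an invertible matrix by rank at most one. Thus $s=0$ on that set, which has nonempty interior.

In both cases $k=0$, and $\theta$ and $\xi$ are constant on the orbit. At states with $\Omega=0$, equation (6) becomes
$$J_\theta\dot\Omega-r\times(\dot\Omega\times\xi)=-\xi\times f,\qquad\dot\Omega=J^{-1}(r\times f).$$
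This holds for all $r\in S$ and all $f$. Taking $f=r$ gives $\xi\times r=0$ for all $r$, so $\xi=0$. Varying $r$ and $f$ then gives $J_\theta=0$. Finally, $\varphi(r)=0$ for all $r\in S$, so rotation about $\theta$ preserves $S$. Hence $\theta\in\operatorname{Lie}\Gamma$.

(b) Write the covector as $(\eta_\theta,\eta_e,0)$. Its pairing with any solution of (8) is constant. Differentiate the pairing at an instant when the solution has $\theta=e=0$. This gives $\eta_\theta\cdot J_c^{-1}k=0$ for all $k$, so $\eta_\theta=0$ on the orbit.

Next use a solution with $e=0$ and $\theta=n$ at that instant. Then $y=0$, and we obtain $\eta_e\cdot(n\times\dot r)=0$ for all $\dot r\in T$. So $\eta_e=0$. ∎

## Appendix C. Two Lemmas on Transvections

### A. Generating the Lie Algebra

**Lemma 5.** *Let $(\alpha,P)$ range over an analytic family, parameterized by a connected manifold, of nonzero covectors $\alpha$ on $\mathbb R^d$ and two-dimensional subspaces $P\subset\ker\alpha$. Suppose the covectors span the dual space and the subspaces span $\mathbb R^d$. If a matrix Lie algebra $\mathfrak g$ contains $a\alpha$ for all $a\in P$ and all members of the family, then $\mathfrak{sl}(d)\subset\mathfrak g$.*

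*Proof.* For each member put
$$V=\{a\in\ker\alpha:a\alpha\in\mathfrak g\}\supset P.$$
Call two members *linked* if $\alpha(P')\ne0$ and $\alpha'(P)\ne0$. By analyticity and the spanning hypotheses, the members linked to any given one form an open dense set.

For a linked pair, take $a\in V\cap\ker\alpha'$ and choose $a'\in P'$ with $\alpha a'=1$. Then $[a\alpha,a'\alpha']=a\alpha'$, so $a\in V'$. By symmetry,
$$V\cap\ker\alpha'=V\cap V'=V'\cap\ker\alpha,$$
and this is a hyperplane in both $V$ and $V'$. Any two members are linked to a common third, so all the spaces $V$ have the same dimension $j\ge2$.

Fix a linked pair and put $L=V\cap V'\ne0$. A dense set of third members is linked to both and satisfies $\alpha''(L)\ne0$. For these, $V\cap\ker\alpha''$ and $V'\cap\ker\alpha''$ are hyperplanes of $V''$. Their intersection $L\cap\ker\alpha''$ has dimension $j-2$, so they span $V''$. Hence $P''\subset V+V'$.

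By continuity this inclusion holds for the whole family, so $d=\dim(V+V')=j+1$. Thus $V=\ker\alpha$ for every member. Choose $d$ independent covectors from the family. In the dual basis, $\mathfrak g$ contains all off-diagonal matrix units, and these generate $\mathfrak{sl}(d)$. ∎

### B. Covering the Group

The next lemma uses no inverses of the open sets, which is why it applies to a system that cannot run backward in time.

**Lemma 6.** *Let $d\ge2$ and $m=(d+1)^d$. For any nonempty open sets $R_1,\dots,R_m\subset SL(d,\mathbb R)$ and any transvection groups $U_1,\dots,U_m$,*
$$R_mU_m\cdots R_1U_1=SL(d,\mathbb R).$$

*Proof.* We show by induction, for $0\le j\le d-1$, that any product of $(d+1)^j$ such pairs carries any independent $j$-tuple of vectors to any other. The case $j=0$ is trivial.

Assume the statement for $j$, and split a product of $(d+1)^{j+1}$ pairs into equal blocks $W_d\cdots W_0$. Each $W_i$ is open. It is also unchanged under right multiplication by its rightmost transvection group, which we write as $\{I+s\,a_i\alpha_i\}$.

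Let $\mathbf v=(v_1,\dots,v_j)$ and $\mathbf v'$ be independent tuples. Let $L$ be the span of $\mathbf v$, and let $H\subset SL(d,\mathbb R)$ be the subgroup fixing $L$ pointwise. By induction we can choose $g_i\in W_i$ so that the products $h_i=g_{i-1}\cdots g_0$ satisfy
$$h_i\mathbf v\subset\ker\alpha_i\quad(1\le i\le d),\qquad h_{d+1}\mathbf v=\mathbf v' .$$
The independent tuples $h_i\mathbf v$ in these hyperplanes may be chosen freely. For all $s_1,\dots,s_d$, the full product contains
$$h_{d+1}(I+s_d\tilde a_d\tilde\alpha_d)\cdots(I+s_1\tilde a_1\tilde\alpha_1), \tag{14}$$
where $\tilde a_i=h_i^{-1}a_i$ and $\tilde\alpha_i=\alpha_ih_i$. Each factor in parentheses belongs to $H$.

*Case $j\le d-2$.* Let $v\notin L$ and $v'\notin\operatorname{span}\mathbf v'$. Choose the intermediate tuples so that $a_i\notin h_iL$, that is, $\tilde a_i\notin L$. Since the blocks are open, we may replace each $h_i$, $1\le i\le d+1$, by $h_ic_i$, with the $c_i\in H$ chosen independently near the identity.

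The group $H$ is transitive on $\mathbb R^d\setminus L$, so its orbit maps there are open. We can therefore choose $c_1,\dots,c_d$ so that the $\tilde a_i$ form a basis and $\tilde\alpha_iv\ne0$ for all $i$.

The parenthesized factors of (14) can now take $v$ to $v+\sum_it_i\tilde a_i$ whenever
$$\tilde\alpha_i\Big(v+\sum_{l<i}t_l\tilde a_l\Big)\ne0\qquad(1\le i\le d),$$
since we can solve successively for the $s_i$. These conditions exclude at most $d$ affine hyperplanes, so the attainable vectors are dense. As $c_{d+1}$ varies, $c_{d+1}^{-1}h_{d+1}^{-1}v'$ covers an open set, which meets this dense set. Thus some element of the product carries $(\mathbf v,v)$ to $(\mathbf v',v')$. This completes the induction.

*Case $j=d-1$.* For $i\le d-1$, choose $h_i\mathbf v$ to be a basis of $\ker\alpha_i$ whose $i$th vector is $a_i$. Then $\tilde a_i=v_i$, and each $\tilde\alpha_i$ has kernel $L$. With $s_d=0$, the parenthesized product in (14) ranges over all of $H$.

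Given $g\in SL(d,\mathbb R)$, take $\mathbf v'=g\mathbf v$. Then $h_{d+1}^{-1}g\in H$, so $g$ has the form (14). ∎

## References

[1] J. Z. Woodruff and K. M. Lynch, "Robotic contact juggling," arXiv:2102.10421, 2021.

[2] M. A. Erdmann and M. T. Mason, "An exploration of sensorless manipulation," *IEEE J. Robot. Autom.*, vol. 4, 1988.

[3] S. Schaal and C. G. Atkeson, "Open loop stable control strategies for robot juggling," in *Proc. IEEE Int. Conf. Robot. Autom.*, 1993.

[4] P. Reist and R. D'Andrea, "Design and analysis of a blind juggling robot," *IEEE Trans. Robot.*, vol. 28, 2012.

[5] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[6] F. Bullo, "Averaging and vibrational control of mechanical systems," *SIAM J. Control Optim.*, vol. 41, 2002.

[7] A. Bressan and F. Rampazzo, "Moving constraints as stabilizing controls in classical mechanics," arXiv:0804.0398, 2008.

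[8] A. A. Kilin and E. N. Pivovarova, "Stability and stabilization of steady rotations of a spherical robot on a vibrating base," *Regul. Chaotic Dyn.*, vol. 25, 2020.

[9] A. Nanda, P. Singla, and M. A. Karami, "Spontaneous spinning of a rattleback placed on vibrating platform," arXiv:1804.08163, 2018.

[10] A. V. Borisov and I. S. Mamaev, "The rolling motion of a rigid body on a plane and a sphere. Hierarchy of dynamics," *Regul. Chaotic Dyn.*, vol. 7, 2002.

[11] Y. N. Fedorov, L. C. García-Naranjo, and J. C. Marrero, "Unimodularity and preservation of volumes in nonholonomic mechanics," arXiv:1304.1788, 2013.

[12] L. C. García-Naranjo and J. C. Marrero, "Non-existence of an invariant measure for a homogeneous ellipsoid rolling on the plane," arXiv:1306.4237, 2013.

[13] K. M. Lynch and M. T. Mason, "Dynamic nonprehensile manipulation: Controllability, planning, and experiments," *Int. J. Robot. Res.*, vol. 18, 1999.

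[14] Y.-B. Jia and M. Erdmann, "Local observability of rolling," in *Proc. Workshop on the Algorithmic Foundations of Robotics*, 1998.

[15] A. Lazrag, L. Rifford, and R. Ruggiero, "Franks' lemma for $C^2$-Mañé perturbations of Riemannian metrics and applications to persistence," arXiv:1502.01145, 2015.

[16] M. Abdelgalil and T. T. Georgiou, "Collective steering in finite time: Controllability on $GL^+(n,\mathbb R)$," arXiv:2411.18766, 2024.

[17] J. McLaughlin, "Some groups generated by transvections," *Arch. Math.*, vol. 18, 1967.

[18] B. A. Rodrigues, L. A. B. San Martin, and A. J. Santana, "Semigroups and controllability of invariant control systems on $\mathrm{Sl}(n,\mathbb H)$," arXiv:2008.12171, 2020.

[19] D. J. Montana, "The kinematics of contact and grasp," *Int. J. Robot. Res.*, vol. 7, 1988.

[20] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.
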